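# The Critical Mass of Collective Action in Neural Network Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a collective must be to control the training of a neural network. In the model of Hardt, Mazumdar, Mendler-Dünner and Zrnic, a firm runs gradient descent on data of which a fraction $\alpha$ comes from a collective. Their guarantee assumes that the collective can produce gradients of order $1/\alpha$. We remove this assumption. Members keep their labels and their original features, and only add a faint watermark in input coordinates that nobody else uses. This suffices to steer the network to any target model in $O(\alpha^{-3})$ steps. Conversely, no strategy with bounded data can move the network away from a nondegenerate minimum in $o(\alpha^{-3})$ steps. After $T$ steps with weight decay $\lambda$, the critical mass is therefore $\Theta((1/T+\lambda)^{1/3})$. The result holds under the logistic loss for one hidden layer of GELU, SiLU or softplus units, and for generic deep networks with leaky versions of these units and nonincreasing widths. For linear classifiers, the critical mass stays bounded away from zero.

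## 1 Introduction

Workers and consumers on a digital platform rarely have a say in the models that score them. They do, however, supply the training data, and on many platforms they supply it anew every day. Hardt et al. (2023) asked how much power this gives to a group that coordinates. They called the smallest population share that can achieve a given goal its *critical mass*.

Their answer depends on the goal. A very small collective can decide what a classifier does on inputs that carry a rare signal, since the rest of the population offers no resistance there. Changing the model that everybody faces is harder, because the rest of the population pushes back. For nonconvex learning, Hardt et al. prove that the collective succeeds *if* it can cancel the population's gradient all the way to the target. At given weights, bounded data have bounded gradients, so this condition generally fails for small collectives.

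It thus remained open whether a small group, making only harmless changes to its data, can control a neural network on the whole population. We show that it can, and we determine how long it takes.

### 1.1 Our contribution

The firm has trained a network to a local minimum $\theta_0$. It continues for $T$ steps of gradient descent, with weight decay $\lambda\ge0$, on mixtures $\alpha\mathcal P_t^*+(1-\alpha)\mathcal P_0$. For every target model different from $\theta_0$, we prove that the critical mass is

$$\alpha^*=\Theta\big((1/T+\lambda)^{1/3}\big).$$

Section 2 states the assumptions. The constants depend on the learning problem and the target, but the exponent does not.

**Reaching any model.** The upper bound uses only watermarks of arbitrarily small fixed norm. The target may have arbitrarily high loss on the base distribution $\mathcal P_0$. The collective first teaches the network to be very sensitive to its watermark. This gives it large gradients in the output layer, although its gradients in the first layer remain bounded. It then makes the output layer oscillate in sign. The population's effect on the hidden layers cancels between consecutive steps, while the collective's effect adds up.

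**A matching limit.** The lower bound holds even if members can replace their features and labels by arbitrary bounded data. To overpower the population, the weights that read the watermark must have size $1/\alpha$. Their squared norm can grow by only $O(\alpha)$ per step. These two facts give the exponent $1/3$.

### 1.2 Related work

Later work on collective action studies the choice of learning algorithm (Ben-Dov et al., 2024), finite samples (Gauthier et al., 2025), and multiple collectives (Battiloro et al., 2026). Analyses of backdoors in neural networks, such as Seddik and Seddik (2026), concern predictions on triggered inputs. Our goal concerns unmodified inputs.

Guarantees for model-targeted poisoning mostly concern convex learners (Suya et al., 2021; Farhadkhani et al., 2022; Hoang, 2024). Lu et al. (2023) give a threshold on $\alpha$ below which a target cannot be a *stationary point* of the mixed risk, and their necessary condition covers neural networks. We show that such targets can still be *reached*. Wang and Chaudhuri (2018) and Zhang et al. (2020) treat online poisoning as an optimization or control problem. Bose et al. (2025) derive certificates against it and compute them for mean estimation and linear classification.

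The closest idea is due to Pang et al. (2021). They show experimentally that a quiet accumulation phase can magnify the damage done by a later batch. Bouaziz et al. (2024) show experimentally that a small share of adaptive, valid data can ruin a network's accuracy. Neither work proves that a chosen target is reached or bounds the share required. We know of no earlier matching bounds for steering a neural network with bounded data.

Several of our tools have precedents. The first watermark is a form of error-minimizing noise (Huang et al., 2021). Steering by oscillation is classical in control theory (Meerkov, 1980). Lemma 9 is a relative of Fukumizu's (1996) theorem on Fisher information, and it isolates one unit at a time as in model extraction (Carlini et al., 2020). The norm estimate in our lower bound resembles the perceptron argument of Novikoff (1962).

## 2 Problem formulation

A data point consists of features $x\in\mathbb R^d$ with $\|x\|\le1$, a watermark $w\in\mathbb R^r$ with $\|w\|\le\delta$, and a label $y\in\{-1,1\}$. The budget $\delta>0$ is arbitrary. Under $\mathcal P_0$ we have $w=0$, and both labels have positive probability. The watermark coordinates play the role of the unused tokens in the experiments of Hardt et al. Norms are Euclidean or Frobenius.

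**The network.** There are $L$ hidden layers, of widths $m_1,\dots,m_L$. The network computes

$$z=p_1=Wx+b_1+Uw,\qquad h_l=\sigma(p_l),\qquad p_{l+1}=V_{l+1}h_l+b_{l+1},\qquad f=a^\top h_L .$$

We write $H(z)=h_L$, $V=(V_2,\dots,V_L)$, $\psi=(W,V,b_1,\dots,b_L)$ and $\theta=(a,\psi)$. The score $f_\theta(x)$ of an input without a watermark depends only on $\theta$.

The activation $\sigma$ is twice continuously differentiable. For some $\gamma\in[0,1)$ it approaches $\sigma_\infty(s)=\max(s,\gamma s)$, in the sense that

$$|\sigma(s)-\sigma_\infty(s)|+|\sigma'(s)-\sigma_\infty'(s)|+|\sigma''(s)|\le Ce^{-c|s|}\qquad(s\ne0).$$

GELU, SiLU and softplus qualify with $\gamma=0$. Their leaky versions $\gamma s+(1-\gamma)\sigma(s)$ qualify with $\gamma>0$. Our lower bound holds for all these networks. Our upper bound covers two types:

- **Type I:** $L=1$, with any width and any $\gamma$.
- **Type II:** $L\ge2$, $\gamma>0$, and $m_1\ge\dots\ge m_L\ge3$.

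**The firm.** The loss is $\ell=\log(1+e^{-yf})$, and $\mathcal L_0(\theta)=\mathbb E_{\mathcal P_0}\ell$. At step $t$ the firm sees $\mathcal P_t=\alpha\mathcal P_t^*+(1-\alpha)\mathcal P_0$ and updates all weights with a fixed step size $\eta$:

$$(\theta_{t+1},U_{t+1})=(1-\eta\lambda)(\theta_t,U_t)-\eta\,\mathbb E_{\mathcal P_t}\nabla\ell(\theta_t,U_t).$$

Throughout, $U_0$ has rank $m_1$. This holds almost surely under Gaussian initialization when $r\ge m_1$. Earlier training on $\mathcal P_0$ can only rescale $U$.

**Definition 1 (Regular minimum).** The model $\theta_0$ is a regular minimum if

$$\nabla\mathcal L_0(\theta_0)=0,\qquad 0\prec\nabla^2\mathcal L_0(\theta_0)\prec\tfrac2\eta I,\qquad \mathbb E_{\mathcal P_0}\big[\nabla_\theta\ell(\theta_0)\nabla_\theta\ell(\theta_0)^\top\big]\succ0 .$$

These are the usual nondegeneracy conditions of M-estimation, together with a stable step size.

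**The collective.** As in Section 4.2 of Hardt et al., the collective knows $\mathcal P_0$ and observes the weights before choosing $\mathcal P_t^*$. In a *watermark strategy*, a member with data $(x,0,y)$ reports $(x,w,y)$ for a possibly random $w$. In an *unrestricted strategy*, $\mathcal P_t^*$ is any distribution on the bounded domain above.

For a target $\theta^*$, success is $S_T(\alpha)=-\operatorname{dist}(\theta_T,\theta^*)$. The distance is Euclidean, minimized over relabelings of the hidden units of $\theta^*$. Relabeling does not change predictions.

**Definition 2 (Critical mass; Hardt et al., 2023).** For a tolerance $\varepsilon>0$, the critical mass $\alpha^*$ is the infimum of those $\alpha$ at which some strategy attains $S_T(\alpha)\ge-\varepsilon$.

Constants may depend on the architecture and on $\mathcal P_0,\theta_0,U_0,\eta,\delta,\theta^*,\varepsilon$. They never depend on $\alpha$, $T$ or $\lambda$.

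## 3 Collective action with watermarks

### 3.1 Reaching a target model

The gradient of an example with respect to $W$ is bounded, however large $U$ is. A small collective therefore cannot cancel the population's gradient in that layer, as the gradient-control strategy of Hardt et al. requires. The following strategy avoids having to do so.

**Amplification strategy.** The collective proceeds in four phases.

1. *Amplify.* Each member adds a watermark that makes its own label slightly easier to predict. The watermark fades as the network learns to read it. The singular values of $U$ grow to order $1/\alpha$, while $\theta$ stays within $O(\alpha)$ of $\theta_0$.
2. *Reset.* Watermarks within the budget now produce activations of order $1/\alpha$. The collective uses them to set $a=0$ in one step.
3. *Steer.* The collective repeatedly moves $a$ through the values $0,\tau\bar a,-\tau\bar a,0$, where $\bar a$ is a unit vector and $\tau$ is of order $\alpha^2$. Each cycle moves $\psi$ by a chosen vector of length of order $\alpha^3$.
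4. *Release.* Once $\psi$ has arrived, the collective sets $a=a^*$ in one step.

For deep networks we need $\theta_0$ to be *generic*, as specified in Definition 3 of the appendix. This excludes a Lebesgue-null set that depends only on the architecture. For type I, every regular minimum is generic.

**Theorem 1.** *Consider a network of type I or II, and let $\theta_0$ be a generic regular minimum. For every target $\theta^*$ and every $\varepsilon>0$ there are $\alpha_0,\nu,C>0$ such that the amplification strategy achieves*

$$S_T(\alpha)\ge-\varepsilon\qquad\text{whenever}\qquad \alpha\le\alpha_0,\quad T\ge C\alpha^{-3},\quad\lambda\le\nu\alpha^3 .$$

*This remains true if each update suffers an arbitrary error of norm at most $\nu\alpha^3$ in $\theta$ and $\nu\alpha^2$ in $U$. Without errors and weight decay, $S_T(\alpha)=0$ for every target of type I and almost every target of type II.*

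A collective larger than $\alpha_0$ can let its extra members report truthfully. Along the strategy, per-example gradients are $O(1/\alpha)$. By Hoeffding's inequality and a union bound, the guarantee therefore holds with probability $1-p$ for minibatch SGD with batches of size $C\alpha^{-8}\log(T/p)$.

### 3.2 Keeping a target classifier

The collective cannot in general make $\theta^*$ a stationary point (Lu et al., 2023). It can nevertheless keep the target's decisions in force forever, by letting the scale of the scores shrink.

**Corollary 2.** *In the setting of Theorem 1, suppose there are no errors and $\lambda=0$. For all small $\alpha$, there are a watermark strategy and numbers $c_t>0$ such that*

$$\sup_{\|x\|\le1}|c_tf_{\theta_t}(x)-f_{\theta^*}(x)|\le\varepsilon\qquad\text{for all }t\ge C\alpha^{-3}.$$

From then on, every input with $|f_{\theta^*}(x)|>\varepsilon$ receives the target's label. For example, the target may ignore a sensitive feature, however predictive that feature is. By comparison, the erasure guarantee of Hardt et al. needs a collective that grows with the feature's predictive value.

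The curvature at $\theta_0$ serves only to keep the model in place during the first phase. Members who can change their whole data point can do this themselves. The next result thus includes flat minima and saddle points.

**Proposition 3.** *Consider a network of type I or II with analytic $\sigma$, any $\eta>0$, and no errors or weight decay. If $\theta_0$ is any generic stationary point of $\mathcal L_0$, an unrestricted strategy achieves the conclusions of Theorem 1 and Corollary 2.*

## 4 Limits of collective action

No strategy is faster by more than a constant factor.

**Theorem 4.** *Consider a network of any depth and widths, and let $\theta_0$ be a regular minimum. Put*

$$B=\alpha+\lambda+\sqrt{\alpha^3\min(T,1/\lambda)}.$$

*There are $c,C>0$ such that, if $B\le c$, every unrestricted strategy satisfies $\|\theta_t-\theta_0\|\le CB$ for all $t\le T$.*

Combining the two theorems determines the critical mass.

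**Corollary 5.** *In the setting of Theorem 1, suppose there are no errors and $0<\varepsilon<\operatorname{dist}(\theta_0,\theta^*)$. There are $c,C>0$ such that, whenever $1/T+\lambda$ is small enough,*

$$c\,(1/T+\lambda)^{1/3}\le\alpha^*\le C\,(1/T+\lambda)^{1/3}.$$

*This holds both for watermark strategies and for unrestricted strategies.*

The freedom to falsify features and labels is thus worth only a constant factor in membership.

The picture changes if per-example gradients near $\theta_0$ are bounded independently of $U$. Lemma 7 then gives $\|\theta_t-\theta_0\|\le C(\alpha+\lambda)$ for all $t$, provided $\alpha+\lambda$ is small. In that case, longer training does not drive the critical mass to zero. This applies to logistic regression at a nondegenerate minimum. It also applies to a network whose per-example gradients are clipped at a level above those of truthful data.

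## 5 Discussion

For a network that is trained continually, persistence can replace membership. Without weight decay, and up to constants, a collective half as large needs eight times as long. During the first phase the firm's predictions on ordinary inputs barely change. The visible sign is the growth of weights that ordinary inputs never use.

Our results have limits. The collective needs access to the weights, knowledge of $\mathcal P_0$, and as many unused real-valued coordinates as the first layer has units. The constants come partly from compactness and may be large. We have run no experiments. The upper bound does not cover exact ReLU units, deep networks with $\gamma=0$, normalization layers, or an output bias. An important next question is whether a collective that sees only predictions can achieve the same exponent.

## A Proofs

Write $q=1/(1+e^{yf})$, so that $\nabla\ell=-qy\nabla f$. Let $d_l=\partial f/\partial p_l$. Let $G(\theta;x,z)$ be $\nabla_\theta f$ at an input with features $x$ and first-layer preactivation $z$. Its blocks are

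$$G^a=H(z),\qquad G^W=d_1x^\top,\qquad G^{b_l}=d_l,\qquad G^{V_l}=d_lh_{l-1}^\top .$$

Also $\nabla_Uf=d_1w^\top$. The vectors $d_l$, and hence the block $G^\psi$, are linear in $a$.

Deleting $b_2,\dots,b_L$ and replacing $\sigma$ by $\sigma_\infty$ gives positively homogeneous maps $p_l^\infty(z)$ and $H^\infty(z)$. Call $z$ *kink-free* if no coordinate of any $p_l^\infty(z)$ is zero. We write $m=m_L$, and $e_1,\dots,e_m$ for the standard basis.

**Lemma 6.** *The following hold uniformly over $\theta$ in a bounded set, $\|x\|\le1$, and all $z$.*

*(a) The quantities $p_l-p_l^\infty$, $H-H^\infty$, $d_l$ and $d_1^\top z-f$ are bounded.*

*(b) We have $\|G\|\le C(1+\|z\|)$. For fixed $(x,z)$, the map $G$ is Lipschitz in $\theta$ with constant $C(1+\|z\|)^2$.*

*Proof.* The functions $\sigma'$, $\sigma''$, $\sigma-\sigma_\infty$ and $s\sigma'(s)-\sigma(s)$ are bounded. Induction over the layers gives the first three bounds in (a). It also gives $(\partial h_l/\partial z)z=h_l+O(1)$, which implies the fourth. In the same way, $\|h_l\|\le C(1+\|z\|)$, and both $h_l$ and $d_l$ are Lipschitz in $\theta$ with constant $C(1+\|z\|)$. This gives (b). ∎

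**Lemma 7.** *At a regular minimum there are $\rho_0,c_1>0$ such that, for $\|\theta-\theta_0\|\le\rho_0$ and every $u$,*

$$\|\theta-\eta\nabla\mathcal L_0(\theta)+u-\theta_0\|\le(1-c_1)\|\theta-\theta_0\|+\|u\| .$$

*Hence gradient descent from $\theta_0$ with perturbations of norm at most $\beta\le c_1\rho_0$ stays within $\beta/c_1$ of $\theta_0$.*

*Proof.* The map $\theta\mapsto\theta-\eta\nabla\mathcal L_0(\theta)$ fixes $\theta_0$. Its derivative is continuous and has operator norm less than one there. ∎

For the next three lemmas, the network has type I or II. A *pattern* $D=(D_1,\dots,D_L)$ consists of diagonal matrices with diagonal entries in $\{\gamma,1\}$. Define

$$J_1^D=I,\quad J_{l+1}^D=V_{l+1}D_lJ_l^D,\qquad Q_L^D=I,\quad Q_l^D=Q_{l+1}^DD_{l+1}V_{l+1}.$$

For each $z$ there is a pattern with $p_l^\infty(z)=J_l^Dz$ for all $l$. Call $V$ *good* if every $V_l$ has full row rank and, for every pattern,

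1. the rows of $J_1^D,\dots,J_L^D$, taken together, are pairwise linearly independent;
2. no $Q_l^D$ has a zero column.

For type I, the empty tuple $V$ is good. Call $\bar a\in\mathbb R^m$ *admissible* if no $\bar a^\top Q_l^D$ has a zero entry. For good $V$, almost every $\bar a$ is admissible.

**Lemma 8.** *(a) The good $V$ are those where a certain nonzero polynomial does not vanish. After relabeling the units of one of them, any two good $V$ are joined by a polygonal path of good $V$.*

*(b) Let $V$ be good. Then $H^\infty$ takes each value $e_j$, at points that are bounded uniformly over compact sets of good $V$. Kink-free points are dense. For each hidden unit there is a point $z^*$ at which its coordinate of $p^\infty$ vanishes and no other unit's does.*

*Proof.* (a) Assume type II. For the polynomial, multiply the Gram determinants and squared column norms in the definition.

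We show that conditions 1 and 2 fail, among full-rank tuples, only in codimension at least two. Rows of the same $J_l^D$ are independent. The map $v\mapsto vD_{l-1}J_{l-1}^D$ is injective. So, given the lower layers, a row of $J_l^D$ is proportional to an earlier row only if the corresponding row of $V_l$ lies on a given line. That line has codimension $m_{l-1}-1\ge2$. Next, $Q_{l+1}^DD_{l+1}$ has rank $m$. So, given the higher layers, a column of $Q_l^D$ vanishes only if a column of $V_{l+1}$ lies in a given subspace of codimension $m\ge3$.

Removing a closed semialgebraic set of codimension at least two does not disconnect a connected open set. The components of the full-rank tuples are determined by the signs of $\det V_l$ for the square $V_l$. Swapping two units in layer $l$ flips this sign and leaves $V_2,\dots,V_{l-1}$ unchanged. We can therefore match the signs for $l=2,\dots,L$ in turn.

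(b) For type I we have $H^\infty(e_j)=e_j$. For type II, $\sigma_\infty$ is invertible, and we invert each layer using the pseudoinverse of $V_l$. Points that are not kink-free lie in finitely many hyperplanes, so kink-free points are dense.

By condition 1, the points where two units vanish lie in finitely many subspaces of codimension two. The complement of these subspaces is dense and connected. Each $p_l^\infty$ is onto, so the given unit takes both signs on this complement. It therefore vanishes somewhere on it. ∎

**Lemma 9.** *Let $V$ be good and $\bar a$ admissible. Given a vector $\dot a$, matrices $\dot V_l$ and vectors $\dot b_l$ for $l\ge2$, and an affine map $\dot p_1(z)$, define*

$$\dot h_l=\sigma'(p_l)\odot\dot p_l,\qquad\dot p_{l+1}=V_{l+1}\dot h_l+\dot V_{l+1}h_l+\dot b_{l+1}.$$

*If $\dot a^\top h_L+\bar a^\top\dot h_L$ is constant in $z$, then $\dot a$, $\dot p_1$ and all $\dot V_l,\dot b_l$ are zero.*

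*Proof.* We first show that

$$(A_0+A_1s)\sigma'(s)-A_2\sigma(s)\text{ is affine in }s\quad\Longrightarrow\quad A_0=A_1=0.\tag{1}$$

Put $r_+(s)=\sigma(s)-s$ and $r_-(s)=\sigma(s)-\gamma s$. Each function $(A_0+A_1s)r_\pm'-A_2r_\pm$ is affine and tends to zero as $s\to\pm\infty$. So both vanish identically. Subtracting them gives $A_0=0$ and $A_2=A_1$. If $A_1\ne0$, then $sr_\pm'=r_\pm$, so $r_\pm$ is linear on each half-line. Decay then forces $\sigma=\sigma_\infty$, which is not differentiable. This proves (1).

Let $\Phi(z)$ be the function in the lemma minus its constant value. Fix unit $j$ of layer $l$. Take $z^*$ from Lemma 8(b), and let $D$ be a pattern at $z^*$. Replace the activation of every *other* unit by the linear function with its slope in $D$, and mark the resulting quantities by tildes. Then

$$\tilde\Phi(z)=\text{affine}(z)+k_1\sigma(\tilde p(z))+k_2\sigma'(\tilde p(z))\varphi(z).$$

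Here $\tilde p$ and $\varphi$ are the modified versions of $p_{l,j}$ and $\dot p_{l,j}$. Both are affine in $z$, and $\tilde p$ is nonconstant. The coefficient $k_2=(\bar a^\top Q_l^D)_j$ is nonzero.

Fix $z$ and consider $z+Mz^*$ as $M\to\infty$. By Lemma 6(a), all other units have preactivations of size at least $cM$, with the signs prescribed by $D$. Induction over the layers shows that $\Phi-\tilde\Phi$ is exponentially small in $M$. Hence $\tilde\Phi(z+Mz^*)\to0$. This expression is affine in $M$, because $\tilde p(z+Mz^*)=\tilde p(z)$. It is therefore identically zero, and so $\tilde\Phi(z)=0$.

Apply (1) on each line along which $\tilde p$ is nonconstant. This gives $\varphi\equiv0$.

For $l=1$ we conclude that $\dot p_1=0$. For $l\ge2$, suppose the variations in all lower layers vanish. Then $\varphi=(\dot V_l\tilde h_{l-1}+\dot b_l)_j$. The affine map $\tilde h_{l-1}$ is onto, so $\dot V_l=0$ and $\dot b_l=0$. Finally, $\dot a^\top H$ is constant. By Lemma 6(a) and homogeneity, $\dot a^\top H^\infty=0$. Lemma 8(b) gives $\dot a=0$. ∎

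Lemma 9 also shows that regular minima exist at every depth. Let $\sigma$ be analytic, $d=m_1$, and $x$ uniform on the ball. Draw $y$ from the logistic model $f_{\theta_0}$. Both matrices in Definition 1 then equal the Fisher information. By the lemma, it is nonsingular if $W$ is invertible, $V$ is good and $a$ is admissible. It remains to take $\eta$ small.

**Definition 3 (Generic model).** The model $\theta$ is generic if $V$ is good, $a$ is admissible, and there are kink-free points $z_1,\dots,z_m$ such that:

- the vectors $H^\infty(z_j)$ form a basis;
- the coefficients in $a=\sum_j\beta_jH^\infty(z_j)$ satisfy $\beta_j\,a^\top H^\infty(z_j)>0$;
- the tuple $V'=V-\sum_j\beta_j\nabla_V\big(a^\top H^\infty(z_j)\big)$ is good.

**Lemma 10.** *Almost every $\theta$ is generic. For type I, every regular minimum is generic.*

*Proof.* The conditions are open, so the generic set is measurable. Let $V$ be good and $a$ admissible. In particular, all $a_j\ne0$. Choose kink-free $z_j$ with $H^\infty(z_j)$ close to $e_j$. Then $\beta_j$ and $a^\top H^\infty(z_j)$ are both close to $a_j$, so the first two conditions hold.

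The same points serve for $sa$ with any $s>0$, and $V'-V$ scales as $s^2$. The polynomial of Lemma 8(a), evaluated at $V'$, is a polynomial in $s$ that is nonzero at $s=0$. So only finitely many $s$ fail. Fubini's theorem in polar coordinates gives the first statement.

For type I the third condition is empty. At a regular minimum all $a_j\ne0$, since otherwise $\partial\ell/\partial b_{1,j}$ would vanish identically. ∎

### A.1 Proof of Theorem 1

Moving the target by at most $\varepsilon/2$, we may assume that $V^*$ is good. Let $\psi'$ be $\psi_0$ with $V$ replaced by the $V'$ of Definition 3. After relabeling the target, Lemma 8(a) gives a polygonal path from $\psi'$ to $\psi^*$ on which $V$ is good. Fix a compact neighborhood $\mathcal N$ of this path on which $V$ is good.

We choose constants in this order: $R$ large, then $\kappa$ small, then $\nu$ small, then $\alpha_0$ small. All iterates $\theta_t$ will lie in a fixed bounded set. We treat the weight decay on $\theta$ and the error in its update as one *disturbance*, of norm at most $\omega\le C\nu\alpha^3$. Without errors and weight decay we take $\omega=0$.

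Let $s_t$ be the $m_1$-th singular value of $U_t$, and put $K=4R/\delta$. Say that the collective *has full range* if $s_t\ge K/(2\alpha)$. In that case each member can realize any preactivation with $\|z\|\le R/\alpha$. Indeed, for small $\alpha$, the watermark $w=U_t^\dagger(z-Wx-b_1)$ has norm at most $(2R/\alpha)/s_t\le\delta$.

**Claim A.1 (Amplify).** *There is a watermark strategy under which $\|\theta_t-\theta_0\|\le C\alpha$ for all $t$, and $s_t\ge K/\alpha$ for all $t\ge C\alpha^{-3}$.*

*Proof.* Let $g(x,y)=\nabla_{b_1}\ell$, evaluated at $\theta_0$ without a watermark. Regularity gives $\Sigma=\mathbb E_{\mathcal P_0}gg^\top\succ0$. Members use

$$w=-\rho\,U_t^\dagger g(x,y)$$

for a small constant $\rho$. This respects the budget as long as $s_t\ge s_0$, which we verify inductively below. The watermark shifts $z$ by $-\rho g$. All preactivations are therefore bounded, and Lemmas 6 and 7 give $\|\theta_t-\theta_0\|\le C\alpha$.

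Only members contribute to the gradient in $U$. Before the error is added, the new matrix is

$$\hat U=(1-\eta\lambda)U_t+\eta\alpha A_t(U_t^\dagger)^\top,\qquad A_t=\rho\,\mathbb E_{\mathcal P_t^*}[\nabla_z\ell\;g^\top]=\rho\big(\Sigma+O(\rho+\alpha)\big).$$

For small $\rho$ and $\alpha$, we have $\eta(A_t+A_t^\top)\succeq c_2I$ with $c_2>0$. Since $U_tU_t^\dagger=I$,

$$\hat U\hat U^\top\succeq(1-\eta\lambda)^2\big(U_tU_t^\top+c_2\alpha I\big).$$

Hence $s_{t+1}\ge F(s_t)$ for the increasing function $F(s)=(1-\eta\lambda)\sqrt{s^2+c_2\alpha}-\nu\alpha^2$. For $0\le s\le K/\alpha$ the square root is at most $2K/\alpha$. Thus, for small $\nu$,

$$F(s)-s\ge\frac{c_2\alpha^2}{4K}-2\eta\nu K\alpha^2-\nu\alpha^2\ge\frac{c_2\alpha^2}{8K}.$$

It follows that $s_t\ge\min\big(s_0+tc_2\alpha^2/(8K),\,K/\alpha\big)$. ∎

**Claim A.2 (Reset).** *Suppose the collective has full range and $\|\theta_t-\theta_0\|\le C\alpha$. In one step it can achieve $\|a_{t+1}\|\le\omega$ and $\psi_{t+1}=\psi'+o(1)$ as $\alpha\to0$.*

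*Proof.* Take $z_j,\beta_j$ from Definition 3 at $\theta_0$. Set $y_j=-\operatorname{sign}\beta_j$ and $M=R/(\alpha\max_j\|z_j\|)$. Given numbers $0\le\mu_j\le2|\beta_j|/\eta$, let a population share $\mu_j/M$ use the preactivation $Mz_j$. This share is drawn at random from the members with label $y_j$. For large $R$ there are enough such members. Everybody else uses $w=0$.

As $\alpha\to0$, the $j$-th group has $y_jf\to-\infty$, so $q\to1$. Since $z_j$ is kink-free,

$$M^{-1}G^a\to H^\infty(z_j),\qquad M^{-1}G^V\to\nabla_V\big(a_0^\top H^\infty(z_j)\big),$$

with the limits evaluated at $\theta_0$. The other blocks of $M^{-1}G$ tend to zero. The unmodified data contribute the gradient $\nabla\mathcal L_0(\theta_t)+O(\alpha)=O(\alpha)$.

Before the disturbance, $a_{t+1}$ is an affine function of $\mu$. This function converges to $a_0+\eta\sum_j\mu_jy_jH^\infty(z_j)$. The limit is invertible and vanishes at $\mu_j=|\beta_j|/\eta$. For small $\alpha$, the actual function therefore has a zero with $\mu_j=|\beta_j|/\eta+o(1)$. With this choice $V_{t+1}\to V'$, while $W$ and the biases change by $o(1)$. ∎

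We next describe the updates available near $a=0$. A *plan* assigns to each $(x,y)$ a distribution of preactivations $z$. For a unit vector $\bar a$, define

$$\mathcal C(a,\psi)=\Big\{\mathbb E_{\mathcal P}\big[q\,y\,G((\bar a,\psi);x,z)\big]\ :\ \text{members follow a plan with }\|z\|\le R/\alpha\Big\}.$$

Here $\mathcal P$ is the mixture, nonmembers have $z=Wx+b_1$, and $q$ is computed at $(a,\psi)$. The set is convex, because plans can be mixed. It is bounded uniformly in $\alpha$, because $\mathbb E_{\mathcal P}\|z\|\le C$.

Suppose the collective selects $(v^a,v^\psi)\in\mathcal C(a,\psi)$. Since $G^\psi$ is linear in the output weights, the next iterate satisfies, for every real $s$,

$$\|a^+-a-\eta v^a\|\le\omega,\qquad\|\psi^+-\psi-\eta s\,v^\psi\|\le C\|a-s\bar a\|+\omega.\tag{2}$$

**Claim A.3.** *There is $c_3>0$ such that, for large $R$, small $\alpha$ and every $\psi\in\mathcal N$, some unit vector $\bar a$ has the following properties.*

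*(a) The set $\mathcal C(0,\psi)$ contains a ball of radius $4c_3\alpha$ around a point of the form $(0,\Gamma)$.*

*(b) Its projection on the $a$-block contains the ball of radius $\|a^*\|/\eta+2$ around zero.*

*(c) For bounded $(a,\hat\psi)$, the Hausdorff distance between $\mathcal C(a,\hat\psi)$ and $\mathcal C(0,\psi)$ is at most $C(\|a\|+\|\hat\psi-\psi\|)/\alpha$.*

*Proof.* Let $\mathcal K(\varrho)$ be the convex set of vectors $\mathbb E[\frac y2G((\bar a,\psi);x,z)]$, where $(x,y)\sim\mathcal P_0$ and $z$ follows a plan with $\|z\|\le\varrho$. At $a=0$ we have $q=1/2$. Therefore

$$\mathcal C(0,\psi)=(1-\alpha)k_\psi+\alpha\mathcal K(R/\alpha),$$

where $k_\psi$ is bounded independently of $R$.

Fix $\psi$ and an admissible unit vector $\bar a$. Apply Lemma 9 with constant $\dot p_1$. It shows that no nontrivial linear combination of the entries of $G^a,G^V,G^{b_1},\dots,G^{b_L}$ is constant in $z$. By finite dimensionality, this remains true on some finite set $Z$.

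Suppose the vectors given by plans with values in $Z$ all lay in a hyperplane with normal $v$. Compare the two plans that maximize and minimize $y\langle v,G\rangle$ over $Z$ for each $(x,y)$. They show that $\langle v,G\rangle$ is constant on $Z$ for almost every $x$. Since $G^W=G^{b_1}x^\top$, we get $v^Wx+v^{b_1}=0$ almost surely, and all other blocks of $v$ vanish. Then $\langle v,\nabla_\theta\ell(\theta_0)\rangle=0$ almost surely, so regularity gives $v=0$, a contradiction.

Thus finitely many bounded plans give the vertices of a full-dimensional simplex. These vertices depend continuously on $\psi$. By compactness of $\mathcal N$, there are $R_0,c_3>0$ such that each $\psi\in\mathcal N$ has an $\bar a$ for which $\mathcal K(R_0)$ contains a ball of radius $8c_3$. Its center is bounded independently of $R$.

Next take $z_j$ with $H^\infty(z_j)=e_j$ and $\|z_j\|\le C_0$, by Lemma 8(b). Put $M=R/(C_0\alpha)$. Let members with a given label $y$ use $Mz_j$, and let the others use $z=0$. By Lemma 6(a), the resulting element of $\alpha\mathcal K(R/\alpha)$ has $a$-block

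$$\frac{y\,\mathcal P_0(y)R}{2C_0}\,e_j+O(\alpha).$$

Both signs and all $j$ are available. So the $a$-projection of $\alpha\mathcal K(R/\alpha)$ contains a ball of radius $cR$ around zero, with $c$ independent of $R$. This gives (b) for large $R$.

For (a), split the collective at random into halves. The first half uses $\mathcal K(R_0)$ and contributes a ball of radius $4c_3\alpha$. For large $R$, the second half can cancel the $a$-block of the center of this ball together with that of $(1-\alpha)k_\psi$.

For (c), keep a plan fixed. For members, Lemma 6 gives $|q-\frac12|\le C\|a\|/\alpha$ and $\|G\|\le C/\alpha$. It also bounds the change in $G$ by $C\|\hat\psi-\psi\|/\alpha^2$. Members have mass $\alpha$. The contribution of nonmembers changes by at most $C(\|a\|+\|\hat\psi-\psi\|)$. ∎

We use an elementary fact, which follows by comparing support functions. If a convex set is within Hausdorff distance $\varrho'$ of a set containing a ball of radius $\varrho>\varrho'$, then it contains the concentric open ball of radius $\varrho-\varrho'$.

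Put $\tau=\kappa\alpha^2$ and $\Delta=\eta\kappa c_3\alpha^3$.

**Claim A.4 (Steer).** *Suppose $\|a\|\le\omega$, $\psi\in\mathcal N$, and the collective has full range for the next three steps. For every $u$ with $\|u\|\le\Delta$, it can reach in three steps a state $(\hat a,\hat\psi)$ with $\|\hat a\|\le\omega$ and $\|\hat\psi-\psi-u\|\le C\omega$.*

*Proof.* Take $\bar a$ and $\Gamma$ from Claim A.3 at $\psi$. During the three steps the output weights will have norm at most $2\tau$. By (2) with $s=0$, the hidden weights stay within $C\tau$ of $\psi$. The distance in Claim A.3(c) is then at most $C\kappa\alpha$, which is below $2c_3\alpha$ for small $\kappa$. At each step, the open ball of radius $2c_3\alpha$ around $(0,\Gamma)$ is therefore available.

Choose the blocks $v^a$ so that $a+\eta v^a$ equals $\tau\bar a$, then $-\tau\bar a$, then $0$. These blocks have norm $O(\alpha^2)$. Choose the blocks $v^\psi$ to be $\Gamma$, then $\Gamma+u/(\eta\tau)$, then $\Gamma$. Since $\|u\|/(\eta\tau)\le c_3\alpha$, all three vectors lie in the available ball.

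Apply (2) with $s=0,\tau,-\tau$ in turn. Up to $O(\omega)$, the three changes of the hidden weights are $0$, $\eta\tau\Gamma+u$ and $-\eta\tau\Gamma$. They sum to $u$. ∎

**Completing the proof.** Let $\Lambda$ be the length of the path, and put $N=\lceil2(\Lambda+1)/\Delta\rceil$. Then $3N+2\le C_1\alpha^{-3}$, where $C_1$ does not depend on $\nu$. The collective amplifies for $T-3N-2$ steps, which is long enough for Claim A.1 if $T\ge C\alpha^{-3}$. It then resets.

For small $\alpha$, the resulting hidden weights are close to $\psi'$. Extend the path by the segment joining them to $\psi'$. Place $N$ waypoints along the extended path, at most $\Delta/2$ apart and ending at $\psi^*$. Choose $\nu$ so that the error $C\omega$ in Claim A.4 is at most $\Delta/2$. By induction, every cycle starts in $\mathcal N$ within $\Delta$ of the next waypoint and ends within $C\omega$ of it.

After $N$ cycles we have $\|a\|\le\omega$ and $\|\psi-\psi^*\|\le C\omega$. By Claim A.3(b) and (c), the block $v^a=(a^*-a)/\eta$ is available. By (2) with $s=0$, selecting it gives

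$$\|\theta_T-\theta^*\|\le C\omega .$$

This is at most $\varepsilon/2$ for small $\alpha$. It is zero when $\omega=0$, so targets with good $V^*$ are then reached exactly.

It remains to check that full range is never lost. The gradient step changes $U$ by at most $C\alpha\|a\|$. This is $O(\alpha)$ in the reset step and $O(\alpha^3)$ in each later step. Including weight decay and errors, throughout the last $3N+2$ steps we have

$$s_t\ge(1-\eta\nu C_1)\frac K\alpha-\frac{\nu C_1}\alpha-C\ge\frac K{2\alpha},$$

provided $\nu$ and $\alpha$ are small. ∎

### A.2 Proof of Corollary 2

Replace $\theta^*$ by a nearby target with good $V^*$ whose scores differ by at most $\varepsilon/2$. Follow the strategy above until it reaches $(0,\psi^*)$, at a time $T_0=O(\alpha^{-3})$. Then set $a_{T_0+k}=\alpha^3k^{-2}a^*$ for $k\ge1$. Claim A.3(b) and (c) allow this as long as $\psi\in\mathcal N$ and the collective has full range.

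By (2), the total later movement of $\psi$ is at most $C\sum_k\|a_{T_0+k}\|=O(\alpha^3)$. That of $U$ is $O(\alpha^4)$. Since $s_{T_0}\ge K/\alpha-C$, both conditions persist. Taking $c_{T_0+k}=k^2/\alpha^3$ gives $c_tf_{\theta_t}=f_{(a^*,\psi_t)}$. On the unit ball, this is within $O(\alpha^3)$ of $f_{(a^*,\psi^*)}$. ∎

### A.3 Proof of Proposition 3

We replace the amplification phase. Consider inputs with $x=0$ and $z=b_1+\zeta$, for which $G^W=0$. Apply Lemma 9 with $\bar a=a_0$ and affine $\dot p_1$. It shows that the remaining entries of $G$, together with the entries of $d_1\zeta^\top$, are linearly independent functions of $\zeta$. By analyticity they are independent on the ball $\|\zeta\|\le\delta s_0$. So there are finitely many $\zeta_i$ in this ball, and nonzero reals $k_i$, with

$$\sum_ik_i\,G(\theta_0;0,b_1+\zeta_i)=0,\qquad\sum_ik_i\,d_1(b_1+\zeta_i)\,\zeta_i^\top=I .$$

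Members report $(0,U_t^\dagger\zeta_i,\operatorname{sign}k_i)$ with probability proportional to $|k_i|/q_i$, where $q_i$ is the value of $q$ at that point. Their mean gradient in $\theta$ is zero, so $\theta_t=\theta_0$. The update of $U$ has the form in Claim A.1, with $A_t$ a fixed positive multiple of $I$. That claim follows as before.

In the later phases, each member first replaces $(x,y)$ by a uniform point of the unit ball and an independent uniform label. Those phases used only three facts about the data: $\theta_0$ is stationary, both labels occur among members, and the members' features lie in no affine hyperplane. All three hold. ∎

### A.4 Proof of Theorem 4

Suppose $\theta_0,\dots,\theta_t$ lie within $\rho_0$ of $\theta_0$. At any such model and any data point, Lemma 6(a) gives

$$-\langle U,\nabla_U\ell\rangle=qy\,d_1^\top(z-Wx-b_1)\le\frac{yf}{1+e^{yf}}+C\le C+1 .$$

It also gives $\|\nabla_U\ell\|\le C$. Nonmembers contribute nothing to this gradient. Expanding the square and using $\eta\lambda\le1$, we get

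$$\|U_{k+1}\|^2\le(1-\eta\lambda)\|U_k\|^2+C\alpha\qquad(k\le t).$$

Hence $\|U_k\|^2\le\|U_0\|^2+C\alpha\min(T,1/\lambda)$ for $k\le t\le T$.

By Lemma 6(b), every example has $\|\nabla_\theta\ell\|\le C(1+\|U_k\|)$. Each of these updates of $\theta$ therefore differs from a gradient step on $\mathcal L_0$ by at most

$$C\alpha(1+\|U_k\|)+C\lambda\le CB .$$

Lemma 7 gives $\|\theta_{t+1}-\theta_0\|\le CB/c_1$. This is at most $\rho_0$ when $B$ is small, which closes the induction. ∎

### A.5 Proof of Corollary 5

Put $\chi=1/T+\lambda$. For a large constant $C$ and small $\chi$, the size $\alpha=C\chi^{1/3}$ meets the three conditions of Theorem 1. So a watermark strategy succeeds.

Conversely, let $\alpha\le c\chi^{1/3}$. Since $\min(T,1/\lambda)\le2/\chi$, we have $B\le c\chi^{1/3}+\chi+\sqrt{2c^3}$. For small $c$ and $\chi$, Theorem 4 gives $\|\theta_T-\theta_0\|<\operatorname{dist}(\theta_0,\theta^*)-\varepsilon$. By the triangle inequality, every unrestricted strategy has $S_T(\alpha)<-\varepsilon$. ∎
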